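# Tikhonov Regularization in $L^p$ without Weak Continuity for Operators Acting Pointwise on the Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of nonlinear Tikhonov regularization rests on weak closedness of the forward operator. Hofmann, Kaltenbacher, Pöschl and Scherzer noticed in 2007 that Fourier phase retrieval is not weakly continuous, and expected that the unknown must therefore be confined to a compact set. We develop a theory without weak closedness and without compactness. It covers every operator that applies a Carathéodory function to the Fourier transform, with a norm penalty in $L^p(\mathbb R^d)$, $1<p<2$, and data in $L^q$, $q<\infty$.

For complex unknowns and misfit exponents up to $q$, minimizers exist for all data and are stable. For real and complex unknowns, almost minimizers approach the solution set in norm under the usual parameter choice. A variational source condition with some index function holds exactly when the solution remains a nearest one after the initial guess is pushed slightly away from it. This is the case for a dense set of initial guesses.

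For phase retrieval the same geometric condition replaces the smallness condition and gives the rate $O(\sqrt\delta)$. Here we assume a source condition, a smooth zero-free Fourier transform and a Muckenhoupt condition. The main tool is a random function which takes the place of the weak limit.

## 1 Introduction

We consider ill-posed equations

$$F(u)=v, \tag{1}$$

where $u$ is a function on $\mathbb R^d$ and $F$ acts on its Fourier transform one frequency at a time:

$$[F(u)](s)=N(s,\hat u(s)). \tag{2}$$

The leading example is phase retrieval, $F(u)=|\hat u|$. From data with $\|v^\delta-v\|_V\le\delta$, solutions are to be approximated by minimizing

$$\boxed{\mathcal T_\alpha(u):=\|F(u)-v^\delta\|_V^r+\alpha\mathcal R(u),\qquad \mathcal R(u):=\|u-u_0\|_{L^p}^2.} \tag{3}$$

Since Engl, Kunisch and Neubauer [5], such methods have been analysed by extracting weak limits and passing them through $F$; see [15]. Hofmann, Kaltenbacher, Pöschl and Scherzer [11] freed the theory from differentiability by introducing variational source conditions, but retained this step. Flemming's theorem on the existence of such conditions [6] depends on it as well.

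The step fails for the first example of [11], which is (3) with $F(u)=|\hat u|$ on real $L^p(\mathbb R)$. Section 5 of that paper concludes that a restriction to a compact subset of $L^p$ appears to be unavoidable. As is pointed out there, the compact set then does the regularizing, and the penalty matters only for the rates. Related treatments of phase retrieval use stronger norms [4] or bounded supports [1].

Our aim is to show that for $1<p<2$ the penalty regularizes by itself, whatever the nonlinearity $N$. There are four results.

1. **An existence theorem without convexity** (Theorem 4.1). On complex $L^p$ the functional
$$\int\Psi(s,\hat u(s))\,ds+\alpha\|u-u_0\|_{L^p}^2$$
attains its infimum for every Borel function $\Psi\ge0$ that is lower semicontinuous in its second variable. Well-posedness and stability of (3) follow for $V=L^q$ and $r\le q$.

2. **Convergence in norm** (Theorems 4.3 and 4.4). For real as well as complex unknowns, the regularized solutions approach the solution set of (1) and the penalty tends to its infimum over that set.

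3. **A characterization of the variational source condition** of [11], with a general index function, by the geometry of the solution set (Theorem 5.2). For every attainable $v$ it gives convergence rates for a dense set of initial guesses.

4. **The rate $O(\sqrt\delta)$ for phase retrieval** without the compactness, real-valuedness and smallness assumptions of [11] (Theorem 6.1). The geometric condition, a source condition and two regularity assumptions are required.

Measures and functions of bounded variation are treated in Section 7.

The idea is as follows. A bounded sequence in $L^p$ splits into pieces that drift apart. On the Fourier side the pieces carry rapidly rotating phases, which equidistribute in a compact group. We move the pieces back together and give them random phases from this group. On average this does not increase the misfit. Because $p<2$, it strictly lowers the penalty as soon as two pieces overlap. A minimizing sequence therefore cannot split.

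One question is left open. For real unknowns we obtain exact minimizers for all data after replacing the $L^p$ norm by an equivalent norm (Remark 4.5). With the usual norm we do not know whether the infimum is always attained. The convergence and rates theorems do not need this, since they apply to almost minimizers.

## 2 Notation and Assumptions

We write $\hat u(s)=\int u(x)e^{-2\pi i x\cdot s}dx$ and $1/p+1/p'=1$. A norm without subscript is the $L^p$ norm, formed with the Euclidean norm of the values. The letter $C$ denotes constants that may change from line to line.

**Assumption 2.1.**

1. *$1<p<2$, $\mathbb K\in\{\mathbb R,\mathbb C\}$, $U=L^p(\mathbb R^d;\mathbb K^m)$ and $u_0\in U$.*
2. *$V=L^q(\mathbb R^d;\mathbb C^l)$ with $1\le q<\infty$, and $1\le r<\infty$.*
3. *$N:\mathbb R^d\times\mathbb C^m\to\mathbb C^l$ is Borel measurable and continuous in its second variable.*
4. *$F$ is given by (2), and $\mathcal D(F):=\{u\in U:N(\cdot,\hat u)\in V\}$ is not empty.*

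This assumption is in force through Section 6. Outside $\mathcal D(F)$ we put $\mathcal T_\alpha=+\infty$.

**Remark 2.2.** The class (2) contains phase retrieval with a known reference wave, $N=|z+b(s)|$. With data given on the Fourier side it contains autoconvolution, $N=z^2$, and blind deconvolution, $N=z_1z_2$. Frequency windows and weights can be absorbed in $N$. So can the multiplier that defines a Bessel potential norm, so that $H^{\sigma,p}$ penalties are covered too.

**Definition 2.3.** *An* integrand *is a Borel function $\Psi:\mathbb R^d\times\mathbb C^m\to[0,\infty]$ that is lower semicontinuous in its second variable. We set*
$$I_\Psi(u):=\int\Psi(s,\hat u(s))\,ds .$$

By the Hausdorff–Young inequality and Fatou's lemma, $I_\Psi$ is lower semicontinuous in the norm topology. The choice $\Psi=|N(s,z)-v(s)|^q$ gives $I_\Psi(u)=\|F(u)-v\|_V^q$. In particular the solution set $S$ of (1) is closed. We denote by $S^\dagger$ the set of $\mathcal R$-minimizing solutions, that is, of points of $S$ nearest to $u_0$.

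We regard $U$ as a real Banach space, with the pairing $\langle\xi,h\rangle=\operatorname{Re}\int\xi\cdot\bar h$. The Bregman distance at $u^\dagger$, with $\xi=\mathcal R'(u^\dagger)$, satisfies

$$D_\xi(u,u^\dagger):=\mathcal R(u)-\mathcal R(u^\dagger)-\langle\xi,u-u^\dagger\rangle\ge(p-1)\|u-u^\dagger\|^2 . \tag{4}$$

This follows from the inequality $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2$ in $L^p$, see [2]. It applies because $U$ embeds isometrically in a scalar $L^p$ space.

For $\delta>0$, a *regularized solution* is any $u_\alpha^\delta\in U$ with

$$\mathcal T_\alpha(u_\alpha^\delta)\le\inf\mathcal T_\alpha+\delta^r . \tag{5}$$

Such elements always exist, and exact minimizers are among them.

**Remark 2.4.** The results depend both on the exponent and on the Fourier transform.

- Let $p>2$, $u_0=0$, and consider $F(u)=|\hat u|$ from complex $L^2\cap L^p$ to $L^2$, with $v^\delta=v$ a Gaussian. The solutions given by $\hat u_t=e^{it|s|^2}v$ tend to $0$ in $L^p$ as $t\to\infty$. Hence $\mathcal T_\alpha$ has no minimizer and $S^\dagger$ is empty. (For $p=2$ the penalty decouples in frequency, and we do not discuss this case.)

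- Let $r_n$ be the Rademacher functions, and define a bounded operator $A:\ell^p\to L^2((0,1)^2)$ by
$$[Ac](t,t')=\tfrac12c_0+\sum_{n\ge1}c_n(1+t/n)\,r_n(t').$$
Consider $|Ac|=1$ with exact data and initial guess $0$. Integrating $|Ac|^2$ in $t'$ shows that every solution has $|c_0|=2$ and $c_n=0$ for $n\ge1$. The residual of the $n$-th unit vector tends to zero, so $\inf\mathcal T_\alpha\le\alpha$. For $\delta^r\le\alpha$, regularized solutions therefore have norm at most $\sqrt2$ and stay away from all solutions.

## 3 A Substitute for Weak Continuity

Let $d\nu=e^{-\pi|s|^2}ds$ and $g(x)=e^{-2\pi|x|^2}$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\hat u\|_{L^1(\nu)}\le C\|g*u\|_{L^2}\le C\|u\|^{p/2}\|g*u\|_{L^\infty}^{1-p/2}\le C\|u\| . \tag{6}$$

If finitely many points $x_n^j$ satisfy $|x_n^i-x_n^j|\to\infty$ for $i\ne j$, then

$$\Big\|\sum_j\theta_jf_j(\cdot-x_n^j)\Big\|^p\to\sum_j\|f_j\|^p \tag{7}$$

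uniformly for $|\theta_j|=1$. This is clear for compactly supported $f_j$ and follows in general by approximation.

Let $\mathbb Q^{(\mathbb N)}$ be the rational vector space of finitely supported sequences, with unit vectors $\mathbf e_j$. For a sequence $\tau=(\tau^j)_{j\ge1}$ in $\mathbb R^d$ and $k\in\mathbb Q^{(\mathbb N)}$ we write $\tau(k)=\sum_jk_j\tau^j$.

The following lemma is a profile decomposition in the sense of [9, 14, 16]. In addition it records the linear relations between the positions of the profiles.

**Lemma 3.1.** *Let $w_n\in U$ and $\|w_n\|\to M<\infty$. After passing to a subsequence, there are profiles $f_j\in U$, sequences $x_n=(x_n^j)_{j\ge1}$ in $\mathbb R^d$ and a subspace $H\subset\mathbb Q^{(\mathbb N)}$ with the following properties, where*
$$w_n^J:=\sum_{j\le J}f_j(\cdot-x_n^j).$$

*(a) $x_n(k)=0$ for $k\in H$, and $|x_n(k)|\to\infty$ for $k\notin H$. Moreover $\mathbf e_i-\mathbf e_j\notin H$ for $i\ne j$.*

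*(b) $\sum_j\|f_j\|^p\le M^p$.*

*(c) $\lim_{J\to\infty}\limsup_n\|\hat w_n-\hat w_n^J\|_{L^1(\nu)}=0$.*

*(d) If equality holds in (b), then $\lim_{J\to\infty}\limsup_n\|w_n-w_n^J\|=0$.*

*Proof.* Suppose that a subsequence and $f_j,x_n^j$ have been chosen for $j\le J$, where $J\ge0$. Consider all weak limits, along further subsequences, of translates $w_n(\cdot+y_n)$ with $|y_n-x_n^j|\to\infty$ for all $j\le J$. Let $a_J$ be the supremum of their norms. Choose such a limit $f_{J+1}$ with $\|f_{J+1}\|\ge a_J/2$, and put $x_n^{J+1}=y_n$.

Along the diagonal subsequence, $w_n(\cdot+x_n^j)\rightharpoonup f_j$ for every $j$. Positions not yet defined are set to zero. Weak lower semicontinuity of the norm on large, eventually disjoint balls around the $x_n^j$ gives (b). Hence $a_J\to0$.

Since $\mathbb Q^{(\mathbb N)}$ is countable, we may assume for each $k$ that $x_n(k)$ converges or that $|x_n(k)|\to\infty$. The vectors of the first kind form a subspace $H$, which contains no $\mathbf e_i-\mathbf e_j$ with $i\ne j$. Let $P$ be a linear projection onto $H$. Replace $x_n^j$ by $x_n(\mathbf e_j-P\mathbf e_j)$. This changes each position by a convergent sequence, so the weak limits $f_j$ are merely translated. Now (a) holds.

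For (c), put $\rho_n=w_n-w_n^J$ and take any sequence $(y_n)$. Along a subsequence one of two cases occurs. If $y_n-x_n^j$ converges for some $j\le J$, then $\rho_n(\cdot+y_n)\rightharpoonup0$. If $|y_n-x_n^j|\to\infty$ for all $j\le J$, then all weak cluster points of $\rho_n(\cdot+y_n)$ have norm at most $a_J$. Consequently $\limsup_n\|g*\rho_n\|_{L^\infty}\le Ca_J$. By (7) and (b), $\limsup_n\|\rho_n\|\le2M$. Now (6) gives (c).

For (d), note that $\frac12(w_n+w_n^J)(\cdot+x_n^j)\rightharpoonup f_j$ for $j\le J$. As in (b),
$$\liminf_n\big\|\tfrac12(w_n+w_n^J)\big\|^p\ge\sum_{j\le J}\|f_j\|^p .$$
The right side tends to $M^p$ as $J\to\infty$, while $\|w_n\|$ and $\|w_n^J\|$ are at most $M+o(1)$. Uniform convexity gives (d). □

Let $\mathbb T$ be the unit circle. For integer vectors $k$ write $\theta^k=\prod_j\theta_j^{k_j}$, and consider the compact group
$$G:=\{\theta\in\mathbb T^{\mathbb N}:\theta^k=1\text{ for all integer vectors }k\in H\}.$$
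We denote its Haar probability measure by $\mathbb P$ and the expectation by $\mathbb E$. By Pontryagin duality, the character $\theta^k$ is trivial on $G$ only for $k\in H$. Thus

$$\mathbb E\,\theta^k=1\quad(k\in H),\qquad\mathbb E\,\theta^k=0\quad(k\notin H). \tag{8}$$

By (a) the coordinates $\theta_j$ are orthonormal. They need not be independent.

We call $\tau$ *admissible* if $\tau(k)=0$ for all $k\in H$. The zero sequence and every $x_n$ are admissible. For admissible $\tau$ we define the complex-valued random function

$$\boxed{W_\tau(\theta):=\sum_j\theta_jf_j(\cdot-\tau^j).}$$

Since $p<2$, Minkowski's integral inequality and orthonormality give, for finite $\Gamma\subset\mathbb N$,

$$\mathbb E\Big\|\sum_{j\in\Gamma}\theta_jf_j(\cdot-\tau^j)\Big\|^2\le\Big\|\Big(\sum_{j\in\Gamma}|f_j(\cdot-\tau^j)|^2\Big)^{1/2}\Big\|^2\le\Big(\sum_{j\in\Gamma}\|f_j\|^p\Big)^{2/p}. \tag{9}$$

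Hence the series converges in $L^2(G;L^p)$, and (9) holds for infinite $\Gamma$ too.

**Proposition 3.2.** *In the situation of Lemma 3.1, for every integrand $\Psi$ and every admissible $\tau$,*

$$\mathbb E\,I_\Psi(W_\tau)\le\liminf_nI_\Psi(w_n). \tag{10}$$

*Proof.* For $L\in\mathbb N$ let
$$\Psi_L(s,z)=\min\Big\{L,\ \inf_y\big(e^{\pi|s|^2}\Psi(s,y)+L|z-y|\big)\Big\},\qquad I_L(u)=\int\Psi_L(s,\hat u(s))\,d\nu .$$
The function $\Psi_L$ is bounded and $L$-Lipschitz in $z$. It is Lebesgue measurable in $s$, because projections of Borel sets are Lebesgue measurable. By lower semicontinuity and monotone convergence, $I_L$ increases to $I_\Psi$. It therefore suffices to prove $I_L(w_n)\to\mathbb E\,I_L(W_\tau)$ for fixed $L$.

We have $|I_L(u)-I_L(u')|\le L\|\hat u-\hat u'\|_{L^1(\nu)}$. By (c), (6) and (9), we may thus replace $w_n$ by $w_n^J$ and $W_\tau$ by its $J$-th partial sum. Put
$$\Phi(s,\theta)=\Psi_L\Big(s,\sum_{j\le J}\theta_j\hat f_j(s)\Big),\qquad\chi_\tau(s)=\big(e^{-2\pi i\tau^j\cdot s}\big)_{j\le J}.$$
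It remains to show that
$$\int\Phi(s,\chi_{x_n}(s))\,d\nu\to\mathbb E\int\Phi(s,\theta\chi_\tau(s))\,d\nu .$$

Both sides are linear functionals of $\Phi\in L^1(\nu;C(\mathbb T^J))$ of norm at most one. The functions $b(s)\theta^k$, with $b\in L^1(\nu)$ and $k\in\mathbb Z^J$, span a dense subspace, so it is enough to consider these. If $k\in H$, both sides equal $\int b\,d\nu$. If $k\notin H$, the right side vanishes by (8), and the left side is $\int b(s)e^{-2\pi ix_n(k)\cdot s}d\nu$. This tends to zero by (a) and the Riemann–Lebesgue lemma. □

We will apply this to $w_n=u_n-u_0$ and the shifted integrand $\Psi(s,\hat u_0(s)+z)$. Then (10) reads $\mathbb E\,I_\Psi(u_0+W_\tau)\le\liminf_nI_\Psi(u_n)$.

**Remark 3.3.** Infinitely many profiles with dependent phases do occur. Let $u^\dagger\ne0$ solve the phase retrieval problem on $\mathbb R$, and let $b(z)=(2z-1)/(2-z)=\sum_{j\ge0}c_jz^j$. Since $|b|=1$ on $\mathbb T$, every $u_n=\sum_jc_ju^\dagger(\cdot-jn)$ is a solution. Neither the weak limit $-u^\dagger/2$ nor any profile $c_ju^\dagger$ is a solution. The random function $W_0=b(\theta)u^\dagger$, $\theta\in\mathbb T$, is one.

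Compact groups as limit objects are familiar from additive combinatorics [19]. Averages over the relative phase of two profiles appear in the study of extremizers for Fourier extension inequalities [7, 8]. What we need beyond this is that (10) holds for an arbitrary nonlinearity and leaves $\tau$ free.

## 4 Well-posedness

We first prove the general existence theorem, and then well-posedness, stability and convergence of the method (3).

**Theorem 4.1. (Existence without Convexity)** *Let $\mathbb K=\mathbb C$, $\alpha>0$ and $0<\gamma\le1$. Let $\Psi$ be an integrand with $I_\Psi\not\equiv\infty$. Then*
$$\mathcal J:=I_\Psi^{\,\gamma}+\alpha\mathcal R$$
*attains its infimum on $U$, and the distance of every minimizing sequence $(u_n)$ from the set of minimizers tends to zero.*

*More precisely, along a subsequence $\|u_n-u_0-f(\cdot-y_n)\|\to0$ for some $f\in U$ and $y_n\in\mathbb R^d$, and every $u_0+f(\cdot-y_n)$ is a minimizer.*

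*Proof.* Pass to a subsequence with $\|u_n-u_0\|\to M$ and $I_\Psi(u_n)\to I_\infty$. Apply Lemma 3.1 to $w_n=u_n-u_0$. For every admissible $\tau$, Jensen's inequality, Proposition 3.2, (9) and (b) give

$$\begin{aligned}\inf\mathcal J\le\mathbb E\,\mathcal J(u_0+W_\tau)&\le I_\infty^\gamma+\alpha\Big\|\Big(\sum_j|f_j(\cdot-\tau^j)|^2\Big)^{1/2}\Big\|^2\\&\le I_\infty^\gamma+\alpha\Big(\sum_j\|f_j\|^p\Big)^{2/p}\le I_\infty^\gamma+\alpha M^2=\inf\mathcal J .\end{aligned} \tag{11}$$

Equality holds throughout. Hence $u_0+W_\tau$ is almost surely a minimizer, and equality holds in (b).

For nonnegative numbers $t_j$ with $\sum t_j^p<\infty$, the equality $(\sum t_j^2)^{p/2}=\sum t_j^p$ requires that at most one $t_j$ be nonzero. So (11) also shows that, for every admissible $\tau$, no two of the functions $f_j(\cdot-\tau^j)$ are both nonzero on a set of positive measure.

Suppose that $f_i\ne0$ and $f_j\ne0$ with $i\ne j$. By Fubini's theorem there is $y$ such that $|f_i|\,|f_j(\cdot+y)|>0$ on a set of positive measure. Since $\mathbf e_i-\mathbf e_j\notin H$, there is a linear functional $\ell:\mathbb Q^{(\mathbb N)}\to\mathbb Q$ that vanishes on $H$ and has $\ell(\mathbf e_i-\mathbf e_j)=1$. The sequence defined by $\tau(k)=\ell(k)y$ is admissible and satisfies $\tau^i-\tau^j=y$. This is a contradiction.

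So all profiles vanish except possibly one, say $f=f_j$. Put $y_n=x_n^j$. By (d), $\|w_n-f(\cdot-y_n)\|\to0$. Taking $\tau=x_n$, we see that $u_0+\theta_jf(\cdot-y_n)$ is a minimizer for almost every $\theta$. The set of minimizers is closed and $\mathbb P$ has full support, so this holds at the identity of $G$ too.

The argument applies to every subsequence of $(u_n)$, which gives the assertion about the distance. □

**Theorem 4.2. (Well-Posedness and Stability)** *Let $\mathbb K=\mathbb C$, $r\le q$, $\alpha>0$ and $v^\delta\in V$. Then $\mathcal T_\alpha$ has a minimizer. If $v_n\to v^\delta$ in $V$ and $u_n$ minimizes (3) with data $v_n$, then $\operatorname{dist}(u_n,\operatorname{argmin}\mathcal T_\alpha)\to0$.*

*Proof.* Theorem 4.1 with $\Psi=|N-v^\delta|^q$ and $\gamma=r/q$ gives a minimizer $\bar u$. Moreover
$$\|F(u_n)-v_n\|_V^r+\alpha\mathcal R(u_n)\le\|F(\bar u)-v_n\|_V^r+\alpha\mathcal R(\bar u)\to\min\mathcal T_\alpha .$$
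The residuals are bounded, so replacing $v_n$ by $v^\delta$ changes the left side by $o(1)$. Hence $(u_n)$ is a minimizing sequence for $\mathcal T_\alpha$, and Theorem 4.1 applies again. □

The next theorem plays the role of weak closedness. It holds for both scalar fields.

**Theorem 4.3. (Approximate Solutions)** *Let $\Psi$ be an integrand and $Z:=\{u\in U:I_\Psi(u)=0\}$. Let $(u_n)$ be bounded in $U$ with $I_\Psi(u_n)\to0$. Then $Z\neq\emptyset$ and*
$$\operatorname{dist}(u_0,Z)\le\liminf_n\|u_n-u_0\| .$$
*If $\|u_n-u_0\|\to\operatorname{dist}(u_0,Z)$, then $\operatorname{dist}(u_n,Z)\to0$.*

*Proof.* If $\mathbb K=\mathbb R$, replace $\Psi$ by $\Psi(s,z)+\Psi(-s,\bar z)$. This only doubles $I_\Psi$ on $U$. In both cases let $Z_{\mathbb C}$ be the zero set of $I_\Psi$ in complex $L^p$.

Take any subsequence along which $\|u_n-u_0\|$ converges to some $M$, and apply Lemma 3.1 to $w_n=u_n-u_0$. By Proposition 3.2, for each $n$ we have $u_0+W_{x_n}\in Z_{\mathbb C}$ almost surely. Put $t_J=(\sum_{j>J}\|f_j\|^p)^{1/p}$. We claim that

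$$\limsup_n\operatorname{dist}(u_0+w_n^J,Z)\le Ct_J \tag{12}$$

with $C$ independent of $J$.

Let $\varepsilon>0$. The set
$$O=\Big\{\theta\in G:\sum_{j\le J}|\theta_j-1|\,\|f_j\|<\varepsilon\Big\}$$
is open and not empty, so $\mathbb P(O)>0$. Choose $L>J$ with $t_L^2<\varepsilon^2\,\mathbb P(O)$. By (9) and Chebyshev's inequality,
$$\mathbb P\Big(\Big\|\sum_{j>L}\theta_jf_j(\cdot-x_n^j)\Big\|\ge\varepsilon\Big)<\mathbb P(O)\qquad\text{for every }n .$$
Hence there is $\theta^{(n)}\in O$ for which this tail has norm less than $\varepsilon$ and $u_0+W_{x_n}(\theta^{(n)})\in Z_{\mathbb C}$. Estimating the terms with $J<j\le L$ by (7), we obtain
$$\limsup_n\|W_{x_n}(\theta^{(n)})-w_n^J\|\le t_J+2\varepsilon .$$
This proves (12) with $Z_{\mathbb C}$ in place of $Z$, and so settles the claim for $\mathbb K=\mathbb C$.

For $\mathbb K=\mathbb R$, let $\Pi_+$ be the Fourier multiplier with symbol $1_{\{s_1>0\}}$. It is bounded on $L^p$ by the theorem of M. Riesz. The bounded real-linear map $\Pi u=2\operatorname{Re}\Pi_+u$ takes values in $U$ and fixes real functions. The transform of $\Pi u$ equals $\hat u(s)$ for $s_1>0$ and $\overline{\hat u(-s)}$ for $s_1<0$. By the symmetry of $\Psi$, therefore, $\Pi Z_{\mathbb C}\subset Z$. Since $u_0+w_n^J$ is real, (12) follows with $C=\|\Pi\|$.

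In particular $Z\ne\emptyset$. Combining (12) with (7) and letting $J\to\infty$ gives
$$\operatorname{dist}(u_0,Z)\le\Big(\sum_j\|f_j\|^p\Big)^{1/p}\le M .$$
If $M=\operatorname{dist}(u_0,Z)$, equality holds in (b). Then (d) and (12) give $\operatorname{dist}(u_n,Z)\to0$ along the subsequence of Lemma 3.1. As the initial subsequence was arbitrary, both assertions follow. □

**Theorem 4.4. (Convergence)** *Let $S\ne\emptyset$ and $\|v^{\delta_n}-v\|_V\le\delta_n$, where*
$$\delta_n\to0,\qquad\alpha_n\to0,\qquad\delta_n^r/\alpha_n\to0 .$$
*Then any regularized solutions $u_n=u_{\alpha_n}^{\delta_n}$ satisfy*
$$\operatorname{dist}(u_n,S)\to0\qquad\text{and}\qquad\mathcal R(u_n)\to\inf_S\mathcal R .$$
*If $\mathbb K=\mathbb C$, then $S^\dagger\ne\emptyset$ and $\operatorname{dist}(u_n,S^\dagger)\to0$.*

*Proof.* For every $u\in S$, (5) gives
$$\|F(u_n)-v^{\delta_n}\|_V^r+\alpha_n\mathcal R(u_n)\le2\delta_n^r+\alpha_n\mathcal R(u).$$
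Hence $F(u_n)\to v$ and $\limsup_n\mathcal R(u_n)\le\inf_S\mathcal R$. Theorem 4.3 with $\Psi=|N-v|^q$ gives the first two assertions.

So there are $\tilde u_n\in S$ with $\|u_n-\tilde u_n\|\to0$, and they form a minimizing sequence for $\mathcal R$ on $S$. For $\mathbb K=\mathbb C$, apply Theorem 4.1 to the integrand that equals $0$ where $N(s,z)=v(s)$ and $\infty$ elsewhere. □

**Remark 4.5.** Let $\mathbb K=\mathbb R$. Then $\|2\Pi_+u\|$ is an equivalent norm on $U$. For $d=1$ it is the $L^p$ norm of the analytic signal of $u$. With the penalty
$$\mathcal R(u)=\|2\Pi_+(u-u_0)\|^2,$$
all assertions of Theorems 4.2 and 4.4 hold for real unknowns.

Indeed, $u\mapsto2\Pi_+u$ maps $U$ bijectively onto the complex functions whose transforms vanish for $s_1<0$. It carries $I_\Psi$ into $I_{\Psi'}$, where
$$\Psi'(s,z)=\Psi(s,z/2)+\Psi(-s,\bar z/2)\qquad(s_1>0).$$
For $s_1\le0$ we put $\Psi'(s,0)=0$ and $\Psi'(s,z)=\infty$ for $z\neq0$. Theorems 4.1 and 4.3 apply to $\Psi'$, and the proofs of Theorems 4.2 and 4.4 use nothing else.

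For *generic* $u_0$, existence in nonconvex problems of this kind is classical and requires only uniform convexity [3, 17]. Those results cover neither every $u_0$ nor convergence as $\delta\to0$, which can fail by Remark 2.4.

## 5 The Convergence Rates Result

Let $u^\dagger\in S$, $a=u^\dagger-u_0$ and $\xi=\mathcal R'(u^\dagger)$. We abbreviate $B(e):=D_\xi(u^\dagger+e,u^\dagger)$. An *index function* is a continuous nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

**Lemma 5.1.** *There is $\kappa\ge1$, depending only on $p$, such that*

$$\lambda^{\kappa}B(e)\le\lambda^{-1}B(\lambda e)\le\lambda^{1/\kappa}B(e)\qquad(e\in U,\ 0<\lambda\le1). \tag{13}$$

*Proof.* Write $D[f](x,y)$ for the Bregman distance of a convex function $f$. For $b>1$, Taylor's formula in Euclidean space gives

$$D[|\cdot|^b](z,z')\asymp(|z|+|z'|)^{b-2}|z-z'|^2, \tag{14}$$

where $\asymp$ means comparability with constants depending on $b$. The right side is symmetric in $z$ and $z'$. With $\Lambda=\|\cdot\|^p$, the chain rule gives
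$$D[\|\cdot\|^2](x,y)=D[|\cdot|^{2/p}](\Lambda(x),\Lambda(y))+\tfrac2p\|y\|^{2-p}D[\Lambda](x,y).$$
If $\|x\|$ and $\|y\|$ differ by a factor of at most $2$, this expression is symmetric up to a constant, by (14). Otherwise we use that it lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$, whose ratio is at most $9$. So interchanging $x$ and $y$ changes $D[\|\cdot\|^2]$ by at most a factor $\kappa$.

For $\beta(t)=B(te)$, the quantity $t\beta'(t)$ is the sum of the two Bregman distances between $a$ and $a+te$. Therefore
$$(1+1/\kappa)\,\beta(t)\le t\beta'(t)\le(1+\kappa)\,\beta(t).$$
Integration from $\lambda$ to $1$ gives (13). □

**Theorem 5.2. (Variational Source Condition)** *For $u^\dagger\in S$ the following are equivalent.*

*(i) There are $\beta_1\in[0,1)$ and a concave index function $\varphi$ such that*

$$\langle\xi,u^\dagger-u\rangle\le\beta_1D_\xi(u,u^\dagger)+\varphi\big(\|F(u)-F(u^\dagger)\|_V\big)\qquad\text{for all }u\in\mathcal D(F). \tag{15}$$

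*(ii) For some $\lambda\in(0,1)$, $u^\dagger$ is a point of $S$ nearest to $u_1:=u^\dagger+\lambda^{-1}(u_0-u^\dagger)$.*

*In this case $S^\dagger=\{u^\dagger\}$.*

*Proof.* With $e=u-u^\dagger$ we have $\lambda(u-u_1)=a+\lambda e$. Hence

$$\lambda\big(\|u^\dagger-u_1\|^2-\|u-u_1\|^2\big)=\langle\xi,u^\dagger-u\rangle-\lambda^{-1}B(\lambda e). \tag{16}$$

Assume (i), and choose $\lambda\in(0,1)$ with $\lambda^\kappa\ge\beta_1$. For $u\in S$ the right side of (16) is at most $(\beta_1-\lambda^\kappa)B(e)\le0$. This is (ii). For such $u$ we also have $\mathcal R(u)-\mathcal R(u^\dagger)\ge(1-\beta_1)B(e)$, so $S^\dagger=\{u^\dagger\}$ by (4).

Assume (ii). Let $\varphi_0(t)$ be the supremum of the left side of (16) over all $u$ with $\|F(u)-v\|_V\le t$. This function is nonnegative, nondecreasing and bounded.

We claim that $\varphi_0(t)\to0$ as $t\to0$. Otherwise there would be a sequence with $F(u_n)\to v$ and $\limsup_n\|u_n-u_1\|<\operatorname{dist}(u_1,S)$. This contradicts Theorem 4.3, applied with $u_1$ in place of $u_0$.

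Thus for every $\varepsilon>0$ we have $\varphi_0(t)\le\varepsilon+C_\varepsilon t$ with some $C_\varepsilon\ge1$. The infimum of these affine functions is a concave index function $\varphi\ge\varphi_0$. Now (16) and (13) give (15) with $\beta_1=\lambda^{1/\kappa}$. □

**Theorem 5.3. (Convergence Rates)** *Let (15) hold and choose $\alpha=\delta^r/(2\varphi(\delta))$. Then every regularized solution satisfies*
$$(p-1)\|u_\alpha^\delta-u^\dagger\|^2\le D_\xi(u_\alpha^\delta,u^\dagger)\le\frac{6\,\varphi(\delta)}{1-\beta_1},\qquad\|F(u_\alpha^\delta)-v^\delta\|_V\le6^{1/r}\delta .$$

*Proof.* Put $t=\|F(u_\alpha^\delta)-v^\delta\|_V/\delta$ and $D=D_\xi(u_\alpha^\delta,u^\dagger)$. By (15) and concavity,
$$\mathcal R(u_\alpha^\delta)-\mathcal R(u^\dagger)\ge(1-\beta_1)D-(1+t)\varphi(\delta).$$
Insert this in $\mathcal T_\alpha(u_\alpha^\delta)\le2\delta^r+\alpha\mathcal R(u^\dagger)$ and divide by $\delta^r$. This gives
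$$t^r+\frac{(1-\beta_1)D}{2\varphi(\delta)}\le2+\frac{1+t}2\le3+\frac{t^r}2 .$$
Together with (4), both estimates follow. □

In general the function $\varphi$ is not explicit. The linear case $\varphi(t)=\beta_2t$ is the original condition of [11].

**Corollary 5.4.**

1. *If $S\ne\emptyset$, the initial guesses $u_0$ for which (15) holds at some $u^\dagger\in S$ are dense in $U$.*
2. *Let $\mathbb K=\mathbb C$, $u_0\in U$ and $u^\dagger\in S^\dagger$. Arbitrarily close to $(u_0,u^\dagger)$ there is a pair $(\tilde u_0,\tilde u^\dagger)$ which satisfies (15), for the data $F(\tilde u^\dagger)$, with linear $\varphi$.*

*Proof.* 1. The points $u_1$ that have a nearest point $u^\dagger$ in $S$ are dense. For $\mathbb K=\mathbb C$ every point has one, by Theorem 4.4. For $\mathbb K=\mathbb R$ we use Stechkin's theorem [17], which gives this density for every nonempty closed subset of a uniformly convex Banach space. Then $u_0=u^\dagger+\lambda(u_1-u^\dagger)$ satisfies (ii), and it tends to $u_1$ as $\lambda\to1$.

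2. After moving $u_0$ slightly towards $u^\dagger$, we have $S^\dagger=\{u^\dagger\}$ by Theorem 5.2. Let $u_\alpha$ minimize (3) with $r=1$ and exact data. Theorem 4.4 with $\delta=\alpha^2$ shows that $u_\alpha\to u^\dagger$ as $\alpha\to0$. Minimality and the triangle inequality give
$$\|u_\alpha-u_0\|^2-\|u-u_0\|^2\le\alpha^{-1}\|F(u)-F(u_\alpha)\|_V\qquad(u\in\mathcal D(F)).$$
Take $\tilde u^\dagger=u_\alpha$ and $\tilde u_0=u_\alpha+\lambda(u_0-u_\alpha)$ with $\lambda$ close to $1$. Then (16) and (13) give (15) with $\varphi(t)=t/\alpha$. □

**Remark 5.5.** The passage from (15) to rates is the standard one of [11, 10, 12]. The new part is the implication (ii) ⇒ (i). Its closest predecessor is [6, Theorem 5], which likewise extends an inequality from the solution set to approximate solutions. That theorem assumes that $F$ is weakly sequentially closed, which fails here by Remark 3.3. Moving a point towards its nearest point is a classical device of approximation theory [17].

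## 6 First Example: Phase Retrieval on the Whole Space

Let $m=1$, $V=L^{p'}(\mathbb R^d)$ and $F(u)=|\hat u|$. Then $\mathcal D(F)=U$. For $d=1$ and $\mathbb K=\mathbb R$ this is the problem of [11, Section 5] with the compact set removed. Theorems 4.4, 5.2 and 5.3 apply without further assumptions on the operator. Theorem 4.2 and Remark 4.5 apply for $r\le p'$, in particular for $r=1$ and $r=2$.

We now ask when $\varphi$ can be chosen linear. For a zero-free $\hat u^\dagger$, the source condition of [11] takes the form

$$\hat\xi=\omega\,\hat u^\dagger\qquad\text{with}\quad\omega\in L^{p/(2-p)}(\mathbb R^d). \tag{17}$$

There $\omega$ is also required to be real-valued and of small norm. We replace these two requirements by condition (ii), which is necessary. In exchange we make two regularity assumptions that [11] does not need.

**Theorem 6.1.** *Let $u^\dagger\in S$ satisfy (17), and assume that*

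1. *$\hat u^\dagger$ is of class $C^\infty$ and has no zeros;*
2. *for some $\sigma\in\mathbb R$, the function $(1+|x|)^{-\sigma}|u^\dagger-u_0|^{p-2}$ is a Muckenhoupt $A_2$ weight.*

*Then (15) holds with a linear $\varphi$ if and only if condition (ii) of Theorem 5.2 holds. In that case the parameter choice of Theorem 5.3, a constant multiple of $\delta^{r-1}$, gives*
$$D_\xi(u_\alpha^\delta,u^\dagger)=O(\delta),\qquad\|u_\alpha^\delta-u^\dagger\|=O(\sqrt\delta).$$

The second assumption holds, for instance, if $|u^\dagger-u_0|$ is comparable to a power of $1+|x|$. We use two properties of an $A_2$ weight $w_0$, see [18, Chapter V]. The Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2(w_0)$, and $\int w_0(1+|x|)^{-2d}dx<\infty$.

*Proof.* Necessity and the rates follow from Theorems 5.2 and 5.3. So assume (ii), with parameter $\lambda_0$. By the second assumption, $a=u^\dagger-u_0$ is nonzero almost everywhere. Put $w=|a|^{p-2}$.

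**Step 1: $\omega$ is real.** Let $\psi\in C_c^\infty$ be real-valued, and odd if $\mathbb K=\mathbb R$. Define $e_t$ and $h_\psi$ by
$$\hat e_t=(e^{it\psi}-1)\hat u^\dagger,\qquad\hat h_\psi=i\psi\hat u^\dagger .$$
Then $u^\dagger+e_t\in S$, and $e_t/t\to h_\psi$ in the Schwartz space as $t\to0$. Since $u^\dagger\in S^\dagger$,
$$0=\langle\xi,h_\psi\rangle=\int(\operatorname{Im}\omega)\,\psi\,v^2 .$$
For $\mathbb K=\mathbb R$ the function $(\operatorname{Im}\omega)v^2$ is odd. In both cases we conclude that $\operatorname{Im}\omega=0$. Therefore, for every $u=u^\dagger+e$,

$$\langle\xi,e\rangle=\frac12\int\omega\,(|\hat u|^2-v^2)-\frac12\int\omega\,|\hat e|^2 . \tag{18}$$

It is convenient to work with $\Lambda=\|\cdot\|^p$. We have $\Lambda'(a)=c\,\xi$ with $c>0$. Define
$$B_p(e)=D[\Lambda](a+e,a),\qquad K(e)=\frac c2\int\omega|\hat e|^2,\qquad Q(h)=\frac12\int(\nabla^2|\cdot|^p)(a(x))[h(x),h(x)]\,dx .$$
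Then $|K(e)|\le C\|e\|^2$, by the inequalities of Hölder and Hausdorff–Young. Moreover
$$Q(h)\asymp\int w|h|^2,\qquad B_p(e)\asymp\int(|a|+|e|)^{p-2}|e|^2,$$
the latter by (14). For $u_1=u^\dagger-a/\lambda$, identity (18) gives

$$\lambda^p\big(\|u-u_1\|^p-\|u^\dagger-u_1\|^p\big)=B_p(\lambda e)-\lambda K(e)+\frac{\lambda c}2\int\omega\,(|\hat u|^2-v^2). \tag{19}$$

Hölder's inequality shows that $L^2(w)$ embeds in $L^p$, and that for every measurable set $E$

$$\|e\|_{L^p(E)}^2\le C\,B_p(e)\,\big(\|a\|_{L^p(E)}+\|e\|\big)^{2-p}. \tag{20}$$

**Step 2: a second order condition.** Let $\mathcal N$ be the set of $h\in U\cap L^2(w)$ with $\operatorname{Re}(\hat u^\dagger\overline{\hat h})=0$. We show that

$$K(h)\le\lambda_0Q(h)\qquad(h\in\mathcal N). \tag{21}$$

By (ii) and (19), $\lambda_0K(e_t)\le B_p(\lambda_0e_t)$. Divide by $t^2$ and let $t\to0$. The integrand on the right is at most $Cw|e_t/t|^2$, and $w$ is integrable against a sufficiently high negative power of $1+|x|$. Dominated convergence gives (21) for $h=h_\psi$. It remains to show that these functions are dense in $\mathcal N$ in the norm of $L^2(w)$.

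For a Schwartz function $\zeta$ and $\zeta_\varepsilon=\varepsilon^{-d}\zeta(\cdot/\varepsilon)$ with $0<\varepsilon\le1$, we have
$$(1+|x|)^{\sigma/2}|\zeta_\varepsilon*h|(x)\le C\,\mathcal M\big[(1+|\cdot|)^{\sigma/2}h\big](x).$$
Hence Fourier multipliers in $C_c^\infty$ are bounded on $L^2(w)$. Moreover $\zeta_\varepsilon*h\to h$ in $L^2(w)$ if $\hat\zeta(0)=1$. Choosing $\hat\zeta$ real, even and compactly supported, we reduce to $h\in\mathcal N$ with $\hat h$ of compact support.

Then $\psi=\hat h/(i\hat u^\dagger)$ is real, compactly supported, and odd if $\mathbb K=\mathbb R$. Its inverse transform lies in $L^2(w)$, because $1/\hat u^\dagger$ is smooth. Let $\psi_\varepsilon$ be its mollification with a real, even, compactly supported kernel. By dominated convergence, the inverse transforms of $\psi_\varepsilon$ converge in $L^2(w)$ to that of $\psi$. Applying the multiplier $i\hat u^\dagger$, cut off outside a large ball, gives $h_{\psi_\varepsilon}\to h$. This proves (21).

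**Step 3: the linear estimate.** Fix $\lambda\in(\lambda_0,1)$ and $u_1=u^\dagger-a/\lambda$. We claim that

$$\|u^\dagger-u_1\|^p-\|u-u_1\|^p\le C\|F(u)-v\|_V\qquad(u\in U). \tag{22}$$

The function $t^{2/p}$ is increasing and locally Lipschitz, so (22) implies the same estimate for the squared norms. Then (16) and (13) give (15) with linear $\varphi$.

Suppose that $u_n=u^\dagger+e_n$ violates (22) with $C=n$. Then $(u_n)$ is bounded, $t_n:=\|e_n\|>0$, and $\eta_n:=\|F(u_n)-v\|_V\to0$. Condition (ii) also holds with $u_1$ as the initial guess, with parameter $\lambda_0/\lambda$. Since $\|u_n-u_1\|<\|u^\dagger-u_1\|$, the corresponding inequality (15) and (4) show that $t_n\to0$.

The last integral in (19) is $O(\eta_n)$. For large $n$ we therefore have

$$B_p(\lambda e_n)+\eta_n\le\lambda K(e_n)\le Ct_n^2 . \tag{23}$$

Along a subsequence, $h_n:=e_n/t_n\rightharpoonup h$ in $U$. By (20) and (23),
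$$\lim_{R\to\infty}\limsup_n\|h_n\|_{L^p(|x|>R)}=0 .$$
For fixed $R$, the transforms of $h_n1_{\{|x|\le R\}}$ converge pointwise and boundedly. Hence $\hat h_n\to\hat h$ in $L^{p'}$ on bounded sets. Since $\omega\in L^{p/(2-p)}$, it follows that $K(h_n)\to K(h)$. Inequalities (20), with $E=\mathbb R^d$, and (23) now give $K(h)>0$.

Furthermore, by (23),
$$2\operatorname{Re}(\hat u^\dagger\overline{\hat h_n})=\frac{|\hat u_n|^2-v^2}{t_n}-t_n|\hat h_n|^2\to0\qquad\text{in }L^{p'/2}.$$
Thus $\operatorname{Re}(\hat u^\dagger\overline{\hat h})=0$.

Let $\tilde h_n$ equal $h_n$ where $\sqrt{t_n}\,|h_n|\le|a|$, and $0$ elsewhere. Within any ball the measure of the discarded set tends to zero, because $a\ne0$ almost everywhere. Hence $\tilde h_n\rightharpoonup h$. On the retained set $|e_n|\le\sqrt{t_n}\,|a|$, so Taylor's formula and homogeneity give
$$B_p(\lambda e_n)\ge(1-o(1))\,\lambda^2t_n^2\,Q(\tilde h_n).$$
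The functional $Q$ is convex and, by Fatou's lemma, lower semicontinuous on $U$. It is therefore weakly lower semicontinuous, and (23) yields $\lambda Q(h)\le K(h)$.

In particular $h\in\mathcal N$. Now (21) gives $K(h)\le(\lambda_0/\lambda)K(h)$, which contradicts $K(h)>0$. □

**Remark 6.2.** By (4), (16) and (18), condition (ii) holds whenever $\omega$ is real and its positive part satisfies
$$\|\omega_+\|_{L^{p/(2-p)}}<2(p-1).$$
So smallness is one way of ensuring (ii).

For an example, let $u^\dagger(x)=e^{-\pi|x|^2}$ and $\omega=c\,e^{-|s|}$ with real $c\ne0$. Then (17) defines $\xi$, with $|\xi|\asymp(1+|x|)^{-d-1}$, and $\xi$ determines $u_0$ through the duality map. Here $|u^\dagger-u_0|\asymp(1+|x|)^{-(d+1)/(p-1)}$, so the assumptions of Theorem 6.1 hold. Condition (ii) holds for all $c<0$ and for small $c>0$. As $c$ increases, $u_0$ moves along a ray from $u^\dagger$. The rate $O(\sqrt\delta)$ persists for every $c$ below the supremum of the values for which $u^\dagger$ is an $\mathcal R$-minimizing solution.

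## 7 Second Example: Sparsity and Total Variation Penalties

The construction extends to $p=1$ if functions are replaced by measures. Let $U$ be the space of finite $\mathbb K^m$-valued measures on $\mathbb R^d$ with the total variation norm, and let $\mathcal R(u)=\|u-u_0\|$ in (3). Items 2 to 4 of Assumption 2.1 are retained. The operator $F$ need not be weak\* closed, as the example of Remark 3.3 shows.

**Theorem 7.1.**

1. *If $\mathbb K=\mathbb C$ and $r\le q$, then $\mathcal T_\alpha$ has a minimizer for all $\alpha>0$ and $v^\delta\in V$.*
2. *Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $S\ne\emptyset$. Then $S^\dagger\ne\emptyset$. Every sequence of regularized solutions as in Theorem 4.4 has a subsequence for which $u_n-u_n^\dagger\to0$ weak\*, with suitable $u_n^\dagger\in S^\dagger$.*

*Proof.* Estimates (6) and (7) hold for measures with $p=1$. The proof of Lemma 3.1 (a)–(c) applies with weak\* limits. Indeed, bounded sets are weak\* sequentially precompact, the variation on open balls is weak\* lower semicontinuous, and $g\in C_0(\mathbb R^d)$.

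Since $\sum_j\|f_j\|\le M$, the series $W_\tau(\theta)$ converges in norm, uniformly in $\theta$ and $\tau$. It is continuous in $\theta$, and $\|W_\tau(\theta)\|\le M$. These facts replace (9) in the proof of Proposition 3.2, which therefore remains valid.

1. For a minimizing sequence we obtain, as in (11),
$$\mathbb E\,\mathcal T_\alpha(u_0+W_0)\le I_\infty^{r/q}+\alpha M=\inf\mathcal T_\alpha .$$
So $u_0+W_0$ is almost surely a minimizer.

2. As in Theorem 4.4, $F(u_n)\to v$, and along a subsequence $\|u_n-u_0\|\to M\le\operatorname{dist}(u_0,S)$. By Proposition 3.2, $u_0+W_{x_n}(\theta)$ solves (1) for almost every $\theta$. By continuity it does so at the identity of $G$. Thus
$$u_n^\dagger:=u_0+\sum_jf_j(\cdot-x_n^j)$$
is a solution, and it is real if $\mathbb K=\mathbb R$. Since $\|u_n^\dagger-u_0\|\le M$, it belongs to $S^\dagger$. By (c), the transforms of the bounded sequence $u_n-u_n^\dagger$ tend to zero in $L^1(\nu)$. This implies weak\* convergence to zero. □

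The proof permits the integrand to be infinite outside a linear subspace that depends on $s$. Take $m=1+d$ and the constraint $(z_1,\dots,z_d)=2\pi i\,s\,z_0$. The measures that satisfy it are exactly the pairs $(u,Du)$ with $u\in BV(\mathbb R^d)$. Hence Theorem 7.1 also holds on $BV(\mathbb R^d)$, normed by the total variation of $(u,Du)$.
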